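\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{*}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Posterior normality for Bayesian synthetic likelihood:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood replaces an intractable likelihood by a normal density for a summary statistic, with moments estimated from model simulations. Frazier, Nott, Drovandi and Kohn give a Bernstein--von Mises theorem for the resulting posterior, in total variation and in moments, when the number of simulations diverges at any rate. This article makes two contributions. The first is a short proof, in which the triangle inequality yields an integrable bound on the simulated likelihood and dominated convergence does the rest. The proof uses no expansion of the log-likelihood and no comparison with an idealized posterior. It needs fewer prior moments, and it allows the covariance matrix to depend on the simulations. The second contribution concerns the hypotheses. The printed assumptions suffice when the covariance matrix is not simulated and its limit is uniformly positive-definite, but two examples show that they do not suffice in general. The general theorem is therefore proved under the bounds that the original argument uses, read as moment bounds when the covariance matrix is simulated.
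\end{abstract}

\section{Introduction}

Bayesian synthetic likelihood (BSL) is a method of inference for models that can be simulated but whose likelihood cannot be evaluated. Its main large sample justification is Theorem~1 of \citet{fndk}, hereafter FNDK. That theorem says that the BSL posterior is asymptotically normal if the summaries obey a central limit theorem and the number of simulations $m$ grows with the sample size, however slowly. The parameter space may be unbounded, and the working covariance matrix may be misspecified and may degenerate away from the true parameter.

The proof in FNDK has two stages. The first treats an idealized posterior in which the mean of the summaries is known. It uses a quadratic expansion, a remainder bound from \citet{ch03}, and separate estimates on three regions. The second stage transfers the result to the actual posterior through a bound of \citet{hsu12} for sub-Gaussian quadratic forms.

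The first contribution of this article is a proof that needs neither stage. A normal density decays faster than any power of the Mahalanobis distance. After it has been bounded by such a power, the triangle inequality splits off the simulation error as a factor with bounded moments. What is left is an integrable function of the local parameter, so pointwise convergence is all that remains to be checked.

The second contribution is a correction to the hypotheses. Read literally, the theorem of FNDK is false, as Section~\ref{sec:examples} shows. Their proof holds the covariance matrix fixed when averaging over simulations, and it uses three of the assumptions in forms that differ from the printed ones. We adopt those forms, extend them to simulated covariance matrices, and obtain all the conclusions of the theorem. No change is needed if the covariance matrix is not simulated and has a uniformly positive-definite limit.

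Synthetic likelihood is due to \citet{wood10}, and its Bayesian version was developed by \citet{price18}. Among later analyses, \citet{fnd21} treat misspecified models and weaken sub-Gaussianity to a fourth moment condition, but assume a compact parameter space and a twice differentiable log synthetic likelihood. \citet{fkjd24} give approximation bounds and concentration rates for general simulated losses.

The tools used here are classical. \citet{miller21} applies dominated convergence to an unnormalized, rescaled posterior, assuming a quadratic expansion with cubic remainder that is not available in our setting. Combining convergence of a local likelihood with a tail bound is the method of \citet{ih81}, and \citet{yoshida11} showed that polynomial bounds suffice for it. The multiplicative form of the triangle inequality used below is known as Peetre's inequality. Our contribution is to apply it to the synthetic likelihood before averaging over the simulations.

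\section{Bayesian synthetic likelihood}

Let $S_n\in\mathbb{R}^d$ be a summary of data with law $P_0^{(n)}$. The model is $\{P_\theta^{(n)}:\theta\in\Theta\}$, where $\Theta\subset\mathbb{R}^{d_\theta}$ and $d_\theta\le d$, and the prior is a probability density $\pi(\theta)$. Write $b(\theta)$ for the mean of the summary $S_n(z)$ when $z\sim P_\theta^{(n)}$.

At a given $\theta$, BSL draws $z^1,\dots,z^m$ from $P_\theta^{(n)}$, independently of each other and of the data. It estimates $b(\theta)$ by $\widehat b_n(\theta)=m^{-1}\sum_i S_n(z^i)$ and uses a working covariance matrix $\Delta_n(\theta)$. This matrix may depend on the data. We call it \emph{simulated} if it depends on $z^1,\dots,z^m$, as the sample covariance does. With $\Es$ denoting expectation over the simulations for fixed data and $\theta$, the BSL posterior is
\begin{equation}\label{eq:post}
\widehat\pi(\theta|S_n)\propto\pi(\theta)\,\widehat g_n(S_n|\theta),\qquad
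\widehat g_n(S_n|\theta):=\Es N\{S_n;\widehat b_n(\theta),\Delta_n(\theta)\},
\end{equation}
where $N(\cdot;\mu,\Sigma)$ is the normal density.

\section{Asymptotic Behavior of BSL}

We first fix notation. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $|A|$ is a determinant, and $\|x\|_A:=(x^\intercal A^{-1}x)^{1/2}$ for positive-definite $A$. Inequalities between symmetric matrices refer to the positive semi-definite order. The rescaled working covariance is $A_n(\theta):=v_n^2\Delta_n(\theta)$, with $v_n$ as below. Proofs are in the Appendix.

\subsection{Regularity conditions}

The assumptions of FNDK, in their order, are as follows.

\begin{assumption}\label{a:clt}
For some $v_n\to\infty$ and $b_0\in\mathbb{R}^d$, the vector $X_n:=v_n(S_n-b_0)$ converges in distribution to $N(0,V_0)$, where $V_0=\lim_n\mathrm{var}(X_n)$.
\end{assumption}

\begin{assumption}\label{a:mean}
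The function $b$ is continuous and takes the value $b_0$ at a single point $\theta_0$, interior to $\Theta$. It is continuously differentiable near $\theta_0$, and $G:=\nabla b(\theta_0)$ has rank $d_\theta$.
\end{assumption}

\begin{assumption}\label{a:cov}
(i) For large $n$, $A_n$ is positive-definite on a fixed neighbourhood of $\theta_0$. (ii) $\sup_{\theta}\|A_n(\theta)-\Delta(\theta)\|=o_p(1)$, where $\Delta$ is positive semi-definite on $\Theta$, and continuous and positive-definite near $\theta_0$. (iii) $\inf_{\|\theta-\theta_0\|\ge\epsilon}\|b(\theta)-b_0\|_{\Delta(\theta)}>0$ for every $\epsilon>0$.
\end{assumption}

\begin{assumption}\label{a:prior}
The prior density is continuous with $\pi(\theta_0)>0$, and there is a $p>0$ such that $\int|A_n(\theta)|^{-1/2}\|\theta\|^p\pi(\theta)\dt\theta$ is finite for large $n$.
\end{assumption}

\begin{assumption}\label{a:tail}
For some function $k\ge0$ and constant $\kappa\ge0$: (i) $\Es\exp[\alpha^\intercal v_n\{S_n(z)-b(\theta)\}]\le\exp\{\|\alpha\|^2k(\theta)/2\}$ for all $\alpha\in\mathbb{R}^d$; (ii) $k(\theta)\le C\|\theta\|^\kappa$; (iii) $\sup_\theta k(\theta)\|A_n(\theta)^{-1}\|$ is finite for large $n$.
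\end{assumption}

The limit $\Delta(\theta)$ may be singular away from $\theta_0$. Points where $A_n(\theta)$ itself is singular, so that the normal density in \eqref{eq:post} is undefined, have prior probability zero by Assumption~\ref{a:prior} and are ignored.

We now state the form in which the conditions on $A_n$ are used. Put
\[
r:=d_\theta+p+1,\qquad q:=6r+2,\qquad [Y]_q:=(\Es|Y|^q)^{1/q}.
\]
The bounds are, for every $\epsilon>0$ and some $\delta>0$,
\begin{align}
\int_\Theta\big[\,|A_n(\theta)|^{-1/2}\big]_q\,(1+\|\theta\|)^p\,\pi(\theta)\dt\theta&=O_p(1),\tag{B1}\label{B1}\\
\sup_{\theta\in\Theta}\;m^{-1}k(\theta)\,\big[\,\|A_n(\theta)^{-1}\|\,\big]_q&=O_p(1),\tag{B2}\label{B2}\\
\sup_{\|\theta-\theta_0\|\ge\epsilon}\big[\,1/\|b(\theta)-S_n\|_{A_n(\theta)}\big]_q&=O_p(1),\tag{B3}\label{B3}\\
\sup_{\|\theta-\theta_0\|\le\delta}\big[\,\|A_n(\theta)\|+|A_n(\theta)|^{-1/2}\big]_q&=O_p(1).\tag{B4}\label{B4}
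\end{align}

Suppose first that $\Delta_n$ is not simulated, which is the case that the argument of FNDK addresses. The brackets can then be erased, and the four bounds ask for nothing beyond what that argument uses.
\begin{itemize}
\item \eqref{B1} is Assumption~\ref{a:prior}, made uniform in $n$ and with a weight that does not vanish at the origin. FNDK use it in this form in the last display of the proof of their Lemma~1.
\item \eqref{B2} corresponds to Assumption~\ref{a:tail}(iii). The proof of their Theorem~1 uses the stronger statement that its left side tends to zero.
\item \eqref{B3} is Assumption~\ref{a:cov}(iii) with $S_n$ and $A_n$ in place of their limits. FNDK use it in Region~3 of the proof of their Lemma~1, where it is presented as a consequence of Assumptions~\ref{a:clt} and~\ref{a:cov}. That deduction can fail when $\Delta$ degenerates.
\item \eqref{B4} follows from Assumption~\ref{a:cov}(ii).
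\end{itemize}
Moreover, Lemma~\ref{lem} shows that \emph{all four bounds follow from Assumptions~\ref{a:clt}--\ref{a:tail} when the eigenvalues of $\Delta$ are bounded away from zero}. It also verifies \eqref{B3} for singular $\Delta$ when $\Theta$ is compact and $\Delta$ is bounded.

If $\Delta_n$ is simulated, it lies inside the expectation in \eqref{eq:post}, and bounds in probability do not control that expectation; see Section~\ref{sec:ex2}. This is the reason for the brackets.

\subsection{Asymptotic normality of the BSL posterior}

Write $\Delta_0:=\Delta(\theta_0)$, and define
\[
W_0:=G^\intercal\Delta_0^{-1}G,\qquad Z_n:=G^\intercal\Delta_0^{-1}X_n,\qquad t:=W_0v_n(\theta-\theta_0)-Z_n.
\]
FNDK print $Z_n$ with the opposite sign. The normal location model, whose posterior is centred near $S_n$, shows that the sign above is the intended one. Let $\widehat\pi(t|S_n)$ be the density of $t$ under \eqref{eq:post}, extended by zero to $\mathbb{R}^{d_\theta}$.

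\begin{theorem}\label{thm}
Let Assumptions~\ref{a:clt}--\ref{a:tail} hold, with the bounds \eqref{B1}--\eqref{B4}, and let $m=m(n)\to\infty$. Then the BSL posterior is proper with probability tending to one, and
\[
\int_{\mathbb{R}^{d_\theta}}(1+\|t\|)^p\,\big|\widehat\pi(t|S_n)-N(t;0,W_0)\big|\dt t=o_p(1).
\]
\end{theorem}

This gives convergence in total variation, and convergence with weight $\|t\|^\gamma$ for every $0<\gamma\le p$. FNDK require $\gamma\le2$ and $p\ge\gamma+\kappa$. Their statement prints the weight as $\|\theta\|^\gamma$, which is also covered because $\|\theta\|\le O_p(1)(1+\|t\|)$. Their result for the posterior mean $\bar\theta_n$ follows at once.

\begin{corollary}\label{cor}
If the conditions of Theorem~\ref{thm} hold with $p\ge1$, then $v_n(\bar\theta_n-\theta_0)$ converges in distribution to $N(0,\,W_0^{-1}G^\intercal\Delta_0^{-1}V_0\Delta_0^{-1}GW_0^{-1})$.
\end{corollary}

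\begin{remark}
The second stage of the original proof asserts that $\widehat g_n/g_n=1+O\{k(\theta)/m\}$ uniformly in $\theta$, where $g_n=N\{S_n;b(\theta),\Delta_n(\theta)\}$. No such estimate is available. For normal summaries with covariance $\Delta_n(\theta)$, the ratio equals
\[
(1+1/m)^{-d/2}\exp\big\{\|S_n-b(\theta)\|^2_{\Delta_n(\theta)}/(2m+2)\big\},
\]
which diverges at fixed $\theta\ne\theta_0$ when $m=o(v_n^2)$. Bounding $\widehat g_n$ itself avoids the difficulty.
\end{remark}

\begin{remark}
The brackets accommodate the sample covariance matrix. For instance, for normal summaries with covariance $\Delta(\theta)/v_n^2$, it gives $A_n=\Delta^{1/2}R\Delta^{1/2}$ with $(m-1)R$ a standard Wishart matrix. Hence $\Lambda^{-1}\Delta\le A_n\le\Lambda\Delta$ for $\Lambda=\mathrm{tr}(R)+\mathrm{tr}(R^{-1})$. The diagonal entries of $R$ and $R^{-1}$ have the laws of $\chi^2_{m-1}/(m-1)$ and $(m-1)/\chi^2_{m-d}$, so each moment of $\Lambda$ is bounded as $m\to\infty$. Thus \eqref{B1}--\eqref{B4} hold for $A_n$ whenever they hold with $\Delta$ in its place.
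\end{remark}

\section{Examples}\label{sec:examples}

The two examples below satisfy Assumptions~\ref{a:clt}--\ref{a:tail} as printed, yet convergence in total variation fails. They play no part in the proof of Theorem~\ref{thm}.

In both, $\Theta=(-1,1)^2$, $v_n=\sqrt n$, $\kappa=0$, and the data come from the model at $\theta_0=0$, with $X_n\sim N(0,I)$ and $G=\Delta_0=I$. Convergence in total variation would give the ball $\|\theta\|\le n^{-1/2}$ a non-vanishing posterior probability when $X_n$ is bounded. In both examples $n^{-1}\widehat g_n\pi$ is bounded on this ball, which therefore contributes $O(1/n)$ to
\[
M_n:=\int_\Theta n^{-1}\widehat g_n(S_n|\theta)\pi(\theta)\dt\theta .
\]
So it is enough to show that $nM_n\to\infty$, uniformly for $X_n$ in a bounded set of positive probability.

\subsection{A covariance matrix that degenerates}

Put $u=1-\theta_1$, and take
\[
b(\theta)=u\theta,\quad S_n(z)\sim N\{b(\theta),u^2I/n\},\quad A_n=\Delta=\mathrm{diag}(u^2,1),\quad \pi(\theta)\propto u^{1/2}.
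\]
Assumption~\ref{a:cov}(iii) holds since $\|b(\theta)\|^2_{\Delta}=\theta_1^2+u^2\theta_2^2\ge\min(1,\|\theta\|^2)/4$. Assumption~\ref{a:prior} holds for every $p$ since $|\Delta|^{-1/2}\pi\propto u^{-1/2}$. Assumption~\ref{a:tail} holds with $k=u^2$, for which $k\|\Delta^{-1}\|\le4$. The other assumptions are immediate, as are \eqref{B1}, \eqref{B2} and \eqref{B4}. Here
\[
n^{-1}\widehat g_n(S_n|\theta)=N\{X_n;\sqrt n\,b(\theta),\Delta+u^2I/m\}.
\]
Let $X_n\in[1,2]\times[-1,1]$ and consider the strip $|u-X_{n1}/\sqrt n|\le1/n$, of area $4/n$. On it $u$ is of exact order $n^{-1/2}$, and the two coordinates of $\sqrt n\,b(\theta)-X_n$ are $O(u)$ and $O(1)$. So $n^{-1}\widehat g_n$ is of order $n^{1/2}$ there, while $\pi$ is of order $n^{-1/4}$. Thus $M_n\ge cn^{-3/4}$ for some $c>0$, whatever the choice of $m$. The bound \eqref{B3} therefore cannot be omitted.

\subsection{A simulated covariance matrix with rare large values}\label{sec:ex2}

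Take a uniform prior, $m\ge2$, and $S_n(z^i)=\theta+e^i/\sqrt n$, with the same independent standard normal vectors $e^i$ for every $\theta$. Let $F_n$ be an event of probability $1/\log n$ determined by $e^1-e^2$, and so independent of the average $\bar e$. Set $A_n(\theta)=I+n\theta\theta^\intercal$ on $F_n$, and $A_n(\theta)=I$ otherwise. Since $A_n\ge I$ and $\mathrm{pr}(F_n)\to0$, the assumptions hold with $\Delta=I$ and $k=1$.

On $F_n$ we have $|A_n|\le1+2n$ and $\|\sqrt n\,\theta\|_{A_n}\le1$, so that
\[
\|\sqrt n\{\widehat b_n(\theta)-S_n\}\|_{A_n}\le1+\|\bar e\|+\|X_n\|.
\]
Restricting the expectation in \eqref{eq:post} to $F_n\cap\{\|\bar e\|\le2\}$ gives $M_n\ge cn^{-1/2}/\log n$ when $\|X_n\|\le1$. Uniform consistency of a simulated covariance matrix is therefore not enough.

\section{Discussion}

Normality of the BSL posterior rests on two properties of the error in the simulated mean. Its moments are bounded in the Mahalanobis norm, which gives domination. It also vanishes near $\theta_0$, which identifies the limit. Neither property involves a rate for $m$, and this explains why any diverging sequence works. Sub-Gaussianity is used only to bound one moment of the error, and $b$ is differentiated only at $\theta_0$. The argument gives no rate of convergence, and it does not cover models in which $b(\theta)=b_0$ has no solution; for those, see \citet{fnd21}.

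\appendix
\section{Proofs and Lemmas}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $G$ has full column rank, we can choose $\delta$ in \eqref{B4} so small that the ball $U=\{\|\theta-\theta_0\|\le\delta\}$ lies in $\Theta$ and $\|b(\theta)-b_0\|\ge c\|\theta-\theta_0\|$ on $U$, with $c>0$. Both $\pi$ and $k$ are bounded on $U$. Let $E_n$ be the event, determined by the data, that $\|X_n\|$ and the left sides of \eqref{B1}--\eqref{B4}, with $\epsilon=\delta$, are at most $K$. As $\liminf_n\mathrm{pr}(E_n)\to1$ when $K\to\infty$, it suffices to fix $K$ and work on $E_n$. Constants $C$ may depend on $K$, but not on $n$, $\theta$ or the data.

Write $\theta=\theta_0+h/v_n$ and $w(h)=(1+\|h\|)^p$, and set
\begin{gather*}
A=A_n(\theta),\qquad x=v_n\{b(\theta)-S_n\},\qquad \xi=v_n\{\widehat b_n(\theta)-b(\theta)\},\\
L_n(h)=\pi(\theta)N(x+\xi;0,A),\qquad L_n^0(h)=\pi(\theta_0)N(Gh-X_n;0,\Delta_0),
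\end{gather*}
with $L_n=0$ for $\theta\notin\Theta$. The posterior density of $h$ is proportional to $f_n:=\Es L_n$.

\medskip\noindent\textbf{Step 1: domination.}
Let $\zeta=\{m/k(\theta)\}^{1/2}\xi$; if $k(\theta)=0$, then $\xi=0$ and we take $\zeta=0$. Independence and Assumption~\ref{a:tail}(i) give $\Es e^{\pm\zeta_j}\le e^{1/2}$ for each coordinate, so $[\,\|\zeta\|\,]_q\le C$. Now $e^{-s^2/2}\le C(1+s)^{-r}$ for $s\ge0$, and the triangle inequality gives $1+\|x\|_A\le(1+\|x+\xi\|_A)(1+\|\xi\|_A)$. Hence
\[
N(x+\xi;0,A)\le C\,|A|^{-1/2}\left(\frac{1+\|\xi\|_A}{1+\|x\|_A}\right)^r .
\]
Also $1+\|\xi\|_A\le(1+\|\zeta\|)\{1+k(\theta)\|A^{-1}\|/m\}$, and both factors are bounded in $[\,\cdot\,]_q$, the second by \eqref{B2}. Since $(1+3r)/q=1/2$, H\"older's inequality yields
\begin{equation}\label{eq:key}
(\Es L_n^2)^{1/2}\le C\,\pi(\theta)\,\big[\,|A|^{-1/2}\big]_q\,\big[(1+\|x\|_A)^{-1}\big]_q^{\,r}.
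\end{equation}
For $\theta\in U$ we have $c\|h\|\le\|x\|+K\le\|A\|^{1/2}\|x\|_A+K$, and so $1+\|h\|\le C(1+\|A\|)(1+\|x\|_A)$. By \eqref{eq:key} and \eqref{B4},
\begin{equation}\label{eq:near}
(\Es L_n^2)^{1/2}\le C(1+\|h\|)^{-r}\qquad(\theta\in U).
\end{equation}
For $\theta\notin U$, the last factor of \eqref{eq:key} is at most $(K/v_n)^r$ by \eqref{B3}. Since $w(h)\le Cv_n^p(1+\|\theta\|)^p$ and $\mathrm{d}h=v_n^{d_\theta}\mathrm{d}\theta$, the bound \eqref{B1} gives
\begin{equation}\label{eq:far}
\int_{\theta\notin U}wf_n\dt h\le Cv_n^{d_\theta+p-r}=C/v_n .
\end{equation}

\medskip\noindent\textbf{Step 2: convergence.}
Let $\E$ denote expectation over both data and simulations, and put
\[
D_n(h)=1_{E_n}\,\big|1_U(\theta)L_n(h)-L_n^0(h)\big|.
\]
Fix $h$. Then $\theta\to\theta_0$, and $x-(Gh-X_n)\to0$ by differentiability of $b$. In probability, $A\to\Delta_0$ by Assumption~\ref{a:cov}(ii), and $\xi=\{k(\theta)/m\}^{1/2}\zeta\to0$. As $Gh-X_n$ is bounded on $E_n$, continuity of $\pi$ and of the normal density shows that $D_n(h)\to0$ in probability.

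On $E_n$ we have $L_n^0(h)\le C(1+\|h\|)^{-r}$, because $G$ has full column rank. With \eqref{eq:near}, this gives $\{\E D_n(h)^2\}^{1/2}\le C(1+\|h\|)^{-r}$. Therefore $\E D_n(h)\to0$ by uniform integrability, and $w(h)\,\E D_n(h)\le C(1+\|h\|)^{-d_\theta-1}$. Writing $\varepsilon_n=\int w|f_n-L_n^0|\dt h$, we conclude from \eqref{eq:far} and dominated convergence that
\[
\E(1_{E_n}\varepsilon_n)\le\int w\,\E D_n\dt h+C/v_n\to0 .
\]

\medskip\noindent\textbf{Step 3: normalization.}
Completing the square gives $L_n^0=c_n\phi_n$, where $\phi_n(h)=N(h;W_0^{-1}Z_n,W_0^{-1})$ and $c_n=\int L_n^0\dt h$. Since $\|X_n\|\le K$, we have $c_n\ge1/C$ and $\int w\phi_n\dt h\le C$. The normalizing constant $\widehat c_n=\int f_n\dt h$ satisfies $|\widehat c_n-c_n|\le\varepsilon_n$. So on $E_n$, outside an event of vanishing probability, $c_n/2\le\widehat c_n<\infty$ and
\[
\int w\,\Big|\frac{f_n}{\widehat c_n}-\phi_n\Big|\dt h\le\frac{\varepsilon_n+|c_n-\widehat c_n|\int w\phi_n\dt h}{\widehat c_n}\le C\varepsilon_n .
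\]
The substitution $t=W_0h-Z_n$ carries $\phi_n$ to $N(t;0,W_0)$, and $1+\|t\|\le C(1+\|h\|)$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm}, $W_0v_n(\bar\theta_n-\theta_0)-Z_n=\int t\,\widehat\pi(t|S_n)\dt t=o_p(1)$. Now apply Assumption~\ref{a:clt} to $Z_n=G^\intercal\Delta_0^{-1}X_n$.
\end{proof}

\subsection{Lemmas}

The following lemma relates \eqref{B1}--\eqref{B4} to the printed assumptions. It is not used in the proofs above.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a:clt}--\ref{a:tail} hold, and suppose that $\Delta_n$ is not simulated. Then \eqref{B4} holds. Moreover:
\begin{enumerate}
\item[(i)] If $\Delta(\theta)\ge\lambda I$ on $\Theta$ for some $\lambda>0$, then \eqref{B1}--\eqref{B3} hold.
\item[(ii)] If Assumption~\ref{a:cov}(iii) holds with $\Delta+I$ in place of $\Delta$, then \eqref{B3} holds. This is the case when $\Theta$ is compact and $\Delta$ is bounded.
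\end{enumerate}
\end{lemma}

\begin{proof}
The bound \eqref{B4} is immediate from Assumption~\ref{a:cov}(ii).

(i) With probability tending to one, $\Delta/2\le A_n\le2\Delta$ throughout $\Theta$. Applying Assumptions~\ref{a:prior} and~\ref{a:tail}(iii) on this event for one large $n$ shows that the nonrandom quantities $\int|\Delta|^{-1/2}\|\theta\|^p\pi\dt\theta$ and $\sup_\theta k\|\Delta^{-1}\|$ are finite. Also $\int|\Delta|^{-1/2}\pi\dt\theta\le\lambda^{-d/2}$. The inequality $A_n\ge\Delta/2$ now gives \eqref{B1} and \eqref{B2}. On the same event,
\[
\sqrt2\,\|b(\theta)-S_n\|_{A_n}\ge\|b(\theta)-b_0\|_\Delta-\lambda^{-1/2}\|S_n-b_0\|,
\]
which gives \eqref{B3} because $S_n-b_0=o_p(1)$.

(ii) With probability tending to one, $A_n\le\Delta+I$ throughout $\Theta$, and then $\|b(\theta)-S_n\|_{A_n}\ge\|b(\theta)-b_0\|_{\Delta+I}-\|S_n-b_0\|$. This gives \eqref{B3}. If $\Theta$ is compact, Assumption~\ref{a:mean} bounds $\|b(\theta)-b_0\|$ away from zero on $\|\theta-\theta_0\|\ge\epsilon$, and the last claim follows.
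\end{proof}

\end{document}
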